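# Which POMDPs Have a Deterministic Markov Model? Undecidability from a Single Zero, and a Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic Markov model (DMM) is a finite automaton that reads an agent's history. Its state must predict the reward and its own next value, but need not predict observations. We ask which finite POMDPs have such a model, and show that the question is undecidable. This holds for one fixed POMDP with one action and three observations, with the prior as the only input. In that POMDP every hidden state emits every observation with probability at least 1/6, except for a single zero. Randomized updates do not help, and the size of the smallest model has no computable bound. We then locate the boundary. For every family of permitted supports of the observation distributions, a simple combinatorial test says whether the problem is decidable. It is decidable with two observations, and when no observation is ever impossible. It is also decidable for all POMDPs if the model's states must be identifiable from rewards.

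**Keywords:** partially observable reinforcement learning, deterministic Markov models, self-predictive representations, undecidability, reset counter machines

## 1. Introduction

An agent in a partially observable environment has to summarize its past. In a partially observable Markov decision process (POMDP) the belief is an adequate summary, but it usually takes infinitely many values. Mahmud and Lloyd (n.d.), extending Mahmud (2010), use the state of a finite automaton instead. They ask that this state determine the law of the reward and the law of the next state, and they show that planning then reduces to a finite MDP. They deliberately leave the observations unmodeled.

Their theory starts from the assumption that such an automaton exists (their Assumption 2). In this paper we ask whether the assumption can be checked when the environment is completely known: *given a finite POMDP, does some DMM represent it?*

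### 1.1 Our Results in Brief

No algorithm answers this question. For every recursively enumerable set $K$ we construct one POMDP and priors $\beta_0,\beta_1,\dots$ such that a DMM exists under $\beta_m$ exactly when $m\in K$ (Theorem 2). The POMDP has three observations and a single zero emission probability.

Both features are necessary. Fix the subsets of observations that may occur as supports of the next-observation distribution, and disregard the singletons. The problem is decidable if at most one subset remains, or if the remaining subsets are pairs with a common element. It is undecidable in every other case (Theorem 5).

Finally, existence is decidable for all POMDPs if we require a policy-free form of Mahmud and Lloyd's identifiability assumption (Theorem 7). The undecidability therefore comes from states that are needed for the Markov property but that no future reward distinguishes.

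### 1.2 Forced Forgetting

Suppose two histories share an automaton state but predict the next observation differently. The automaton must conceal the difference, so it has to send different observations to the same state. The extended histories then share a state, and the same thing may happen again. Thus a DMM can be forced to forget something that it will need later.

Whether it is forced to do so at a given step depends on whether two probabilities are unequal. We use these inequalities as the guards of a counter program, whose counters are log-odds in the belief.

### 1.3 Related Work

The two prediction requirements on a DMM are close to those on feature MDPs (Hutter, 2009) and information states (Subramanian et al., 2022). For binary rewards, a representing DMM is exactly a finite-valued encoder satisfying conditions RP, ZP and Rec of Ni et al. (2024). Our negative results therefore apply to finite recurrent self-predictive representations.

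More is known about automata that also predict observations, such as regular decision processes (Brafman and De Giacomo, 2019). Ronca et al. (2022) show that having finitely many reachable beliefs suffices for a POMDP to have such an abstraction. With one action, a finite automaton predicting the observations exists exactly when the weighted automaton $h\mapsto\Pr(h)$ is determinizable. Bell and Smertnig (2023) proved determinizability decidable, Benalioua et al. (2024) placed it in 2-EXPTIME, and Guttenberg et al. (2026) placed it in PSPACE. Our result shows that predicting rewards and states in place of observations makes the existence question undecidable. Our positive results combine the linear hull of Bell and Smertnig with standard partition refinement (Givan et al., 2003).

It is classical that impossible inputs make compatibility of automaton states non-transitive (Paull and Unger, 1959). This makes minimization NP-hard (Pfleeger, 1973); see Zhang and Shell (2020) for the analogous problem for filters. In those settings a finite solution is part of the input, so existence is not at issue.

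The source of our undecidability is boundedness of counter systems with resets (Dufourd et al., 1998; Mayr, 2003). Lemma 9 adapts the known simulation of a counter machine on a budget; see Schnoebelen (2010). Hrushovski et al. (2023) used boundedness to show that strongest algebraic invariants of polynomial programs are uncomputable. Counting with log-odds is familiar from the tiger problem (Kaelbling et al., 1998). Our contributions are the simulation by forced forgetting and the classification of supports.

POMDP planning is also undecidable (Madani et al., 2003), but for a different reason. Our hard instances have one action, and the law of their reward sequence does not depend on the input.

### 1.4 Paper Organization

Section 2 defines the objects, and Section 3 states the results. Section 4 constructs the hard environments, and Section 5 concludes. The proofs are in Appendices A and B.

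## 2. Representing POMDPs by DMMs

We fix notation (Section 2.1), describe the environments (Section 2.2) and recall the models (Section 2.3).

### 2.1 Preliminaries

The sets $\mathcal A$, $\mathcal O$ and $\mathcal R$ of actions, observations and rewards are finite. Histories are words over $\Sigma\triangleq\mathcal A\times\mathcal O$. When there is only one action we omit it. We write $\mathbf 1$ for the all-ones column vector, and $\mathbb N$ includes $0$.

### 2.2 POMDP Environments

A POMDP has a finite set $X$ of hidden states and a prior $\beta$ on $X$, written as a row vector. Under action $a$ in state $x$, it emits $o$ and moves to $x'$ with probability $M_{ao}(x,x')$. It pays reward $r$ with probability $\rho_{ar}(x)$. All probabilities are rational.

For $h=a_1o_1\cdots a_lo_l$, put $\alpha(h)\triangleq\beta M_{a_1o_1}\cdots M_{a_lo_l}$. We call $h$ *possible* if $\alpha(h)\ne0$. In that case the reward and observation distributions are

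$$
R(r|h,a)=\frac{\alpha(h)\rho_{ar}}{\alpha(h)\mathbf 1},\qquad
O(o|h,a)=\frac{\alpha(h)M_{ao}\mathbf 1}{\alpha(h)\mathbf 1}. \tag{1}
$$

The *supports* of the POMDP are the sets $\{o: O(o|h,a)>0\}$, for possible $h$ and $a\in\mathcal A$.

### 2.3 Deterministic Markov Models

A DMM has a finite state set $\mathcal S$, a start state, and a transition function $\delta:\mathcal S\times\Sigma\to\mathcal S$. We write $\kappa(h)$ for its state after reading $h$.

**Definition 1** *A DMM* represents *a POMDP if there are distributions $\theta_{s,a}$ and $\phi_{s,a}$ such that, for every possible $h$ and every $a$, with $s=\kappa(h)$,*

$$
R(r|h,a)=\theta_{s,a}(r)\quad\text{for all }r, \tag{2}
$$

$$
\sum_{o:\,\delta(s,ao)=s'}O(o|h,a)=\phi_{s,a}(s')\quad\text{for all }s'. \tag{3}
$$

These are conditions (3) and (4) of Mahmud and Lloyd, imposed wherever (1) is defined. Equivalently, the environment can be completed on impossible histories so that their conditions hold everywhere. To complete it, copy the laws of a possible history with the same state, or use a fixed law if there is none.

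We also consider *randomized* DMMs, which move from $s$ to $s'$ with probability $\delta(s'|s,ao)$. A history *reaches* $s$ if reading it leads to $s$ with positive probability. Representation then means that (2) and

$$
\sum_o O(o|h,a)\,\delta(s'|s,ao)=\phi_{s,a}(s') \tag{4}
$$

hold whenever a possible $h$ reaches $s$. Unless we say otherwise, DMMs are not randomized.

## 3. Deciding Whether a Model Exists

The *existence problem* asks whether a given POMDP is represented by some DMM. We state its undecidability in Section 3.1 and classify its restrictions in Section 3.2. Section 3.3 treats identifiable models.

### 3.1 Undecidability

**Theorem 2** *Let $K\subseteq\mathbb N$ be recursively enumerable. There are a POMDP with one action, three observations and rewards in $\{0,1\}$, and a computable sequence of priors $\beta_m$ for it, such that:*

1. *If $m\in K$, a DMM represents the POMDP with prior $\beta_m$.*
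2. *If $m\notin K$, not even a randomized DMM represents it.*
3. *Every hidden state emits every observation with probability at least $1/6$, except for one state and one observation, where the probability is zero.*

Only the prior odds of one hidden bit depend on $m$. So even for fixed, known dynamics, the set of priors admitting a DMM can be as complicated as the halting problem.

**Corollary 3** *The existence problem is $\Sigma^0_1$-complete. If $K$ is undecidable, no total computable function of $m$ bounds the size of the smallest representing DMM for all $m\in K$.*

### 3.2 The Dichotomy

**Definition 4** *Let $\mathcal F$ be a family of nonempty subsets of $\mathcal O$, and call a member* large *if it has at least two elements. The family is* tame *if it has at most one large member, or if its large members are pairs that all share an element.*

**Theorem 5** *Fix $\mathcal O$ and $\mathcal F$, and restrict the existence problem to POMDPs whose supports lie in $\mathcal F$.*

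1. *If $\mathcal F$ is tame, the problem is decidable. If a representing DMM exists, there is a coarsest one: on possible histories, its state is a function of the state of any other. Its size is at most doubly exponential in the size of the POMDP.*
2. *If $\mathcal F$ is not tame, the problem is $\Sigma^0_1$-complete. Indeed, for every recursively enumerable $K$, parts 1 and 2 of Theorem 2 hold for a one-action POMDP with supports in $\mathcal F$.*

Every family over two observations is tame, and so is the family $\{\mathcal O\}$. Thus neither the third observation nor the zero can be removed from Theorem 2.

### 3.3 Identifiable Models

Assumption 12 of Mahmud and Lloyd asks that any two recurring states have a common recurring continuation that leads to different reward laws. We use the following policy-free analogue.

**Definition 6** *A representing DMM is* identifiable *if, for all distinct states $s,s'$, there are histories $h,h',w$ and an action $a$ such that $\kappa(h)=s$, $\kappa(h')=s'$, both $hw$ and $h'w$ are possible, and $R(\cdot|hw,a)\ne R(\cdot|h'w,a)$.*

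**Theorem 7** *It is decidable whether an arbitrary POMDP has an identifiable representing DMM.*

Identifiability was introduced to prove consistency of a likelihood based on rewards alone. By Theorems 2 and 7, its policy-free form also changes the decidability of the modeling assumption. For undecidable $K$, infinitely many $m\in K$ give environments that have a DMM but no identifiable one.

## 4. The Hard Environments

The construction has two ingredients: a counter program (Section 4.1) and a conflict between observations (Section 4.2). Section 4.3 combines them.

### 4.1 Reset Programs

**Definition 8** *A* reset program *$\Pi$ has a finite set $Q$ of locations, including $q_{\rm in}$ and $q_{\rm fin}$, and an initial counter vector $n^0\in\mathbb Z^k$. Its configurations are triples $(q,n,t)\in Q\times\mathbb Z^k\times\mathbb N$, and it starts at $(q_{\rm in},n^0,0)$. Each location except $q_{\rm fin}$ carries one of the following instructions.*

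| Instruction | Enabled when | Effect |
|---|---|---|
| choose | always | go to either of two locations $q^0,q^1$ |
| reset $i$ | always | $n_i\leftarrow0$ |
| tick | always | $t\leftarrow t+1$ |
| inc $i$ | always | $n_i\leftarrow n_i+1$ |
| dec $i$ | $n_i\ne0$ | $n_i\leftarrow n_i-1$ |
| move $j\to i$, where $j\ne i$ | $n_j\ne n_i+1$ | $n_i\leftarrow n_i+1,\ n_j\leftarrow n_j-1$ |

*Every instruction other than choose names one next location. A run stops at $q_{\rm fin}$ or at a disabled instruction.*

We call inc, dec and move *arithmetic* instructions. Let $\mathrm{Reach}(\Pi)$ be the set of reachable configurations, and let

$$T(\Pi)\triangleq\{t:(q_{\rm fin},n,t)\in\mathrm{Reach}(\Pi)\text{ for some }n\}.$$

**Lemma 9** *For every recursively enumerable $K$ there are reset programs $\Pi_m$, differing only in their initial vector $n^0=(m+1,0,\dots,0)$, such that $\mathrm{Reach}(\Pi_m)$ is finite if $m\in K$, and $T(\Pi_m)$ is infinite if $m\notin K$.*

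### 4.2 Clashes

**Definition 10** *A* clash *consists of three sets $D_\tau\subseteq\mathcal O$ and surjective colorings $\chi_\tau:D_\tau\to\{0,1\}$, for $\tau\in\{+,-,\circ\}$. The coloring $\chi_\circ$ must agree with each of the other two on their common domain, while $\chi_+(o^*)\ne\chi_-(o^*)$ for some $o^*\in D_+\cap D_-$.*

The color of an observation will announce a reward. An automaton can then confuse situation $\circ$ with $+$ or with $-$, but cannot confuse $+$ with $-$. For $\mathcal O=\{1,2,3\}$ we use

$$
\chi_+=(0,1,0),\qquad\chi_-=(0,1,1),\qquad\chi_\circ=(0,1,\text{undefined}). \tag{5}
$$

**Lemma 11** *Every family that is not tame contains the sets of a clash.*

### 4.3 From Programs to POMDPs

Fix a reset program $\Pi$ and a clash. We define a one-action POMDP $P(\Pi)$ with the following hidden states:

- tuples $(q,\tau,z,u)$, with a *location* $q\in Q\cup\{\mathrm{wait},\mathrm{fork}\}$, a *track* $\tau\in\{+,-,\circ\}$, and bits $z\in\{0,1\}$ and $u\in\{0,1\}^k$;
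- three states $(\mathrm{clash},\tau)$, with location clash and track $\tau$;
- two states $\mathrm{pay}_0$ and $\mathrm{pay}_1$, each its own location.

The reward is $1$ at $\mathrm{pay}_1$ and $0$ elsewhere. The prior has location wait, track $\circ$ and $z=1$, and gives $u$ probability proportional to $2^{n^0\cdot u}$. The vector $n^0$ is used nowhere else.

At each step the environment draws a *color* $e\in\{0,1\}$ and updates its state according to Table 1. At $(\mathrm{clash},\tau)$ it emits a uniform element of $\chi_\tau^{-1}(e)$. Everywhere else it emits a uniform element of $\chi_+^{-1}(e)$.

To *filter* means to change track $+$ to $\circ$ if $e=0$, to change track $-$ to $\circ$ if $e=1$, and otherwise to keep the track. To *thin* $z$ means to multiply it by a fresh fair bit.

| Location | $\Pr(e=1)$ | Update |
|---|---|---|
| wait | $1/2$ | thin $z$; go to fork if $e=1$, else stay |
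| fork | $(1+z)/3$ | $z\leftarrow1$; take track $+$ if $e=1$, else $-$; go to $q_{\rm in}$ |
| choose | $1/2$ | go to $q^e$ |
| reset $i$ | $1/2$ | replace $u_i$ by a fresh fair bit; go to $q'$ |
| tick | $1/2$ | thin $z$; go to $q'$ |
| inc $i$ | $2^{u_i}/3$ on track $+$, else $1/3$ | filter; go to $q'$ |
| dec $i$ | $2^{1-u_i}/3$ on track $+$, else $1/2$ | filter; go to $q'$ |
| move $j\to i$ | $2^{u_i-u_j}/3$ on track $+$, else $1/3$ | filter; go to $q'$ |
| $q_{\rm fin}$ | $(1+z)/3$ | filter; go to clash, discarding $z,u$ |
| clash | $1/2$ | go to $\mathrm{pay}_e$ |
| $\mathrm{pay}_0,\mathrm{pay}_1$ | $1/2$ | stay |

*Table 1: The dynamics of $P(\Pi)$. Here $q'$ is the next location named by the instruction.*

A possible history $h$ determines all past colors, and hence its location and track. At wait and fork, put $t(h)\triangleq|h|$ and $n(h)\triangleq n^0$. At a location $q\in Q$, let $t(h)$ count the ticks so far, and let $n(h)$ result from applying to $n^0$ all instructions executed along $h$, enabled or not. We call $(q,n(h),t(h))$ the *configuration of $h$*. Write $p(h)$ for the probability, given $h$, that the next color is $1$.

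**Lemma 12** *At fork and $q_{\rm fin}$ we have $p(h)=(1+2^{-t(h)})/3$. At an arithmetic instruction, $p$ has one constant value on tracks $-$ and $\circ$. On track $+$, $p(h)$ differs from that constant exactly when the instruction is enabled at $n(h)$.*

The fork forces any finite automaton to confuse a history on track $+$ with one on track $-$. Each enabled instruction prolongs the confusion, while a disabled one lets the automaton end it. If the confusion lasts until $q_{\rm fin}$, the automaton must end it there by recording the color, and this requires its state to determine $t$. The next theorem makes this precise.

**Theorem 13** *Every randomized DMM representing $P(\Pi)$ has at least $|T(\Pi)|$ states; in particular, there is none if $T(\Pi)$ is infinite. If $\mathrm{Reach}(\Pi)$ is finite, a DMM with $|\mathrm{Reach}(\Pi)|+2|Q|+6$ states represents $P(\Pi)$.*

Any two of the three demands on a DMM are easy to meet in $P(\Pi)$:

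- The location predicts the reward and its own next value, but is not updated recursively at clash.
- The pair of location and track is updated recursively and predicts every reward with certainty, but violates (3).
- The one-state automaton is recursive and satisfies (3), but does not predict rewards.

None of these summaries depends on $n^0$.

## 5. Conclusion

We asked whether one can tell that a known POMDP has a DMM. In general one cannot, and one impossible observation in one hidden state is enough to cause this. We classified all restrictions on supports, and showed that identifiability restores decidability.

All our results concern exact representation, and they leave good approximate models possible. We have not tried to minimize the number of hidden states in Theorem 2, or the running times in Theorems 5 and 7.

## Appendix A. Proofs for Section 3

This appendix uses the results of Section 4, which are proved independently in Appendix B.

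### A.1 Proofs of the Undecidability Results

**Lemma 14** *It is decidable whether a given DMM represents a given POMDP.*

**Proof** Let $V_s$ be the span of $\{\alpha(h):\kappa(h)=s\}$. These are the smallest subspaces such that $\beta$ lies in the space of the start state and $V_sM_{ao}\subseteq V_{\delta(s,ao)}$. Adding one independent vector at a time computes them, with bases consisting of vectors $\alpha(h)$.

By (1), each instance of (2) or (3) says that a ratio $\alpha(h)f/\alpha(h)\mathbf 1$, for an explicit column vector $f$, is constant over the possible histories in one state $s$. By linearity this holds exactly when the ratio is constant on the basis of $V_s$. ∎

**Proof [of Theorem 2 and Theorem 5, part 2]** Take $\Pi_m$ from Lemma 9 and a clash from Lemma 11. The POMDPs $P(\Pi_m)$ differ only in their priors. Every probability in Table 1 lies in $[1/6,2/3]$, so all supports are among $D_+,D_-,D_\circ$. Theorem 13 gives parts 1 and 2 of Theorem 2.

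Now use the clash (5). Outside the location clash, observation $2$ has probability at least $1/6$, and observations $1$ and $3$ equally share probability at least $1/3$. At clash, all emission probabilities are at least $1/4$, except that $(\mathrm{clash},\circ)$ cannot emit $3$. This gives part 3.

Taking $K$ to be the halting set proves $\Sigma^0_1$-hardness. Membership follows by enumerating DMMs and applying Lemma 14. ∎

**Proof [of Corollary 3]** Completeness was just shown. Given a computable size bound, we could decide $K$ by testing all DMMs up to that size. ∎

### A.2 Proofs of the Decidability Results

The *linear hull* of a POMDP is the smallest finite union of subspaces of $\mathbb Q^X$ that contains every $\alpha(h)$. It exists and is computable (Bell and Smertnig, 2023, Definition 5 and Corollary 6), and it can be computed in doubly exponential time (Benalioua et al., 2024). Write it as $W_1\cup\dots\cup W_N$, with no $W_i$ contained in another. Then $N$ is computable and at most doubly exponential.

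Let $H_i$ be the set of possible $h$ with $\alpha(h)\in W_i$. We use the fact that a rational subspace covered by finitely many subspaces lies in one of them.

**Lemma 15** *(a) For every $i$ and $ao$ there is an index $j(i,ao)$ with $W_iM_{ao}\subseteq W_{j(i,ao)}$.*

*(b) If $f$ is a rational column vector and $\alpha(h)f/\alpha(h)\mathbf 1$ takes finitely many values on $H_i$, then it is constant on $H_i$.*

**Proof** (a) The preimage of the hull under $M_{ao}$ is a finite union of subspaces containing every $\alpha(h)$. It therefore contains $W_i$. So $W_iM_{ao}$ is covered by the $W_j$ and lies in one of them.

(b) For each value $c$ taken, put $U_c\triangleq\{v\in W_i:v(f-c\mathbf 1)=0\}$. The spaces $U_c$, the spaces $W_j$ with $j\ne i$, and $\{0\}$ together contain every $\alpha(h)$. Hence they cover $W_i$. Since $W_i$ is nonzero and lies in no other $W_j$, it equals some $U_c$. ∎

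For an equivalence $\sim$ on possible histories, write $h\sim' g$ if $h\sim g$ and, for every $a$:

- (i) $R(\cdot|h,a)=R(\cdot|g,a)$;
- (ii) $hao\sim gao$ whenever both are possible;
- (iii) $\sum_{o:hao\in C}O(o|h,a)=\sum_{o:gao\in C}O(o|g,a)$ for every class $C$ of $\sim$.

Call $\sim$ *stable* if it equals $\sim'$. The relation $\kappa(h)=\kappa(g)$ of a representing DMM is stable. Conversely, a stable equivalence with finitely many classes gives a representing DMM on those classes. Its transition $\delta(C,ao)$ is the class of any possible $hao$ with $h\in C$, and is arbitrary if there is none.

**Lemma 16** *If the supports lie in a tame family, then $\sim'$ is an equivalence.*

**Proof** Only the transitivity of (ii) needs proof. Let $h_1\sim'h_2\sim'h_3$ and fix $a$. By (iii), the three histories induce the same distribution on the classes of $\sim$. If this is a point mass, all their possible successors are equivalent, and we are done.

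Otherwise all three supports are large. If they coincide, (ii) for $h_1,h_3$ follows through $h_2$. If they do not, they are pairs with a common element $o$. The three histories $h_lao$ then lie in one class. The common distribution charges exactly one further class, which must contain the other successor of each $h_l$. So (ii) holds for $h_1,h_3$. ∎

**Proof [of Theorem 5, part 1]** Let $\approx_0$ have a single class, and put $\approx_{l+1}\,\triangleq(\approx_l)'$. These are equivalences by Lemma 16.

Every stable equivalence $\sim$ refines every $\approx_l$, by induction. Indeed, if $\sim$ refines $\approx_l$, then (i) and (ii) carry over directly, and (iii) carries over by summing over classes.

Suppose a representing DMM exists. We claim that each $H_i$ lies within one class of each $\approx_l$. This is clear for $l=0$. Assume it for $l$, and fix $i$ and $a$. We check (i)–(iii) on $H_i$.

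The reward probabilities take finitely many values, so they are constant on $H_i$ by Lemma 15(b). This gives (i).

All possible $hao$ with $h\in H_i$ lie in $H_{j(i,ao)}$. This gives (ii).

For a class $C$ of $\approx_l$, let $f$ be the sum of $M_{ao}\mathbf 1$ over those $o$ with $H_{j(i,ao)}\subseteq C$. For $h\in H_i$, the probability of entering $C$ is $\alpha(h)f/\alpha(h)\mathbf 1$, since impossible successors contribute zero. The DMM's partition refines $\approx_{l+1}$, so this probability takes finitely many values. Lemma 15(b) gives (iii), and the claim follows.

Thus every $\approx_l$ has at most $N$ classes, and the sequence becomes constant. Its limit is stable and is refined by every stable equivalence. It defines the coarsest representing DMM, which has at most $N$ states. To decide existence, compute $N$ and apply Lemma 14 to all DMMs with at most $N$ states. ∎

**Proof [of Theorem 7]** Suppose an identifiable representing DMM exists. Define the *type* of a possible $h$ to be the least $i$ with $h\in H_i$, together with the set of nonzero coordinates of $\alpha(h)$. There are at most $N2^{|X|}$ types.

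Let $g$ and $g'$ have the same type. Since the matrices are nonnegative, $gw$ is possible exactly when $g'w$ is. When possible, both lie in a common $H_j$ by Lemma 15(a). They then have the same reward laws by Lemma 15(b).

Suppose distinct states $s,s'$ are reached by the same set of types, and take $h,h',w,a$ from Definition 6. Choose $g$ with $\kappa(g)=s$ and with the type of $h'$. Then $gw$ is possible and $\kappa(gw)=\kappa(hw)$. Hence

$$R(\cdot|hw,a)=R(\cdot|gw,a)=R(\cdot|h'w,a),$$

a contradiction. So the DMM has at most $2^{N2^{|X|}}$ states.

It remains to test identifiability of a given representing DMM. Form the graph on $\mathcal S\times X$ with an edge labeled $ao$ from $(s,x)$ to $(\delta(s,ao),x')$ whenever $M_{ao}(x,x')>0$. Its initial nodes pair the start state with the support of $\beta$. States $s,s'$ meet Definition 6 exactly when two equally labeled paths lead from reachable nodes $(s,x)$ and $(s',x')$ to nodes whose DMM states have different reward laws. This is a finite reachability question. ∎

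## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 9

We use a deterministic counter machine $E$ whose counters $c_1,\dots,c_d$ start at zero. Each line increments a counter, or tests a counter for zero and decrements it if it is nonzero, or prints $c_1$. By the universality of counter machines (Minsky, 1967), we can choose $E$ to run forever and print exactly the members of $K$. Using an extra counter, we also make $c_1+\dots+c_d$ unbounded.

The *$m$-run* is the run of $E$, stopped if it is about to print $m$. Let $\sigma$ be the supremum of $c_1+\dots+c_d$ along the $m$-run. Then $\sigma$ is finite exactly when $m\in K$.

The program $\Pi_m$ has counters $c_0,c_1,\dots,c_d$ and a budget $b$. Initially $c_0=m+1$ and the others are zero. Its instructions are given in Algorithm 1, where loops are implemented by choose.

**Algorithm 1** The reset program for $E$.

1. *Start* ($q_{\rm in}$). Choose between steps 2 and 3.
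2. *Finish.* Repeat (dec $b$; tick) any number of times. Go to $q_{\rm fin}$.
3. *Simulate.* Begin at the first line of $E$. Before each line, choose between going to step 4 and executing the line as follows.
   - Increment $c_i$: dec $b$; inc $c_i$.
   - Test $c_i$: choose between (reset $c_i$; take the zero branch) and (dec $c_i$; inc $b$; take the other branch).
   - Print: move $c_0\to c_1$; dec $c_1$; inc $c_0$.
4. *Close.* Reset $b$. For $i=1,\dots,d$, repeat (dec $c_i$; inc $b$) any number of times and then reset $c_i$. Finally inc $b$ and go to step 1.

The print sequence is blocked if $c_1=m$, and otherwise restores all counters. No counter becomes negative. At every visit to step 1 we have $c_0=m+1$ and $c_1=\dots=c_d=t=0$. Call the value $B$ of $b$ at such a visit the budget of that round.

Suppose $\sigma=\infty$. In a round with budget $B$, follow the $m$-run faithfully until $c_1+\dots+c_d$ first equals $B$. The sum changes by at most one per line, so this moment exists and the budget suffices to reach it. Transferring everything in step 4 gives budget $B+1$. So every budget occurs, and step 2 gives $T(\Pi_m)=\mathbb N$.

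Suppose $\sigma<\infty$. We show by induction that every budget is at most $\sigma+1$. Consider a round with budget $B\le\sigma+1$. Between simulated lines we have $b+c_1+\dots+c_d\le B$, and the inequality is strict once a nonzero counter has been reset. On entering step 4 there are two cases.

- If such a reset has occurred, then $c_1+\dots+c_d\le B-1\le\sigma$.
- If not, the simulation has followed the $m$-run, so again $c_1+\dots+c_d\le\sigma$.

In both cases the next budget is at most $\sigma+1$. It follows that $t,b,c_1,\dots,c_d$ never exceed $\sigma+2$, while $c_0\in\{m,m+1\}$. So $\mathrm{Reach}(\Pi_m)$ is finite. ∎

### B.2 Proof of Lemma 11

Let $D,D'$ be large members. In two cases we get a clash with $D_+=D_-=D$ and $D_\circ=D'$, letting $\chi_\pm$ copy $\chi_\circ$ on $D\cap D'$.

- If $|D\setminus D'|\ge2$, take any surjective $\chi_\circ$. On $D\setminus D'$, let $\chi_+$ use both colors and put $\chi_-=1-\chi_+$.
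- If $|D\cap D'|\ge2$ and $D\setminus D'\ne\emptyset$, let $\chi_\circ$ use both colors on $D\cap D'$. On $D\setminus D'$, put $\chi_+=0$ and $\chi_-=1$.

A family that is not tame has at least two large members. If some member has three or more elements, let $D$ be a largest member and $D'$ another large member. Then one of the two cases applies.

Otherwise all large members are pairs. If two are disjoint, the first case applies. If they meet pairwise, name two of them $\{1,2\}$ and $\{1,3\}$. Some large member avoids $1$, and it must be $\{2,3\}$. Take $D_+=\{1,2\}$, $D_\circ=\{1,3\}$ and $D_-=\{2,3\}$. In each pair, color the smaller element $0$ and the larger $1$. This is a clash with $o^*=2$. ∎

### B.3 Proof of Lemma 12

We show by induction that, given a possible history $h$ that has not yet reached clash:

- $z$ and $u$ are independent;
- $\Pr(z=1)=2^{-t(h)}$;
- at wait, at fork and on track $+$, the law of $u$ is proportional to $2^{n(h)\cdot u}$.

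The prior has these properties. Given the location and track, each likelihood in Table 1 depends on at most one of $z$ and $u$, and the updates act on them separately. So independence persists.

Thinning halves $\Pr(z=1)$. The only observations that depend on $z$ occur at fork, where $z$ is then set to $1$, and at $q_{\rm fin}$, where it is discarded. This proves the second property.

For the third, note that the stated law makes the bits $u_i$ independent, with odds $x_i\triangleq2^{n_i(h)}$. A reset makes the odds of $u_i$ equal to $1$. A history stays on track $+$ through an arithmetic instruction only if $e=1$. Bayes' rule then multiplies the weight of $u$, up to a constant, by $2^{u_i}$, $2^{-u_i}$ or $2^{u_i-u_j}$. These are the effects of inc, dec and move on $n(h)$.

The formula at fork and $q_{\rm fin}$ follows, and the constant values on tracks $-$ and $\circ$ are those of Table 1. On track $+$, the values of $p(h)$ for inc, dec and move are respectively

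$$
\frac{1+2x_i}{3(1+x_i)},\qquad
\frac{2+x_i}{3(1+x_i)},\qquad
\frac{(1+2x_i)(1+x_j/2)}{3(1+x_i)(1+x_j)}.
$$

The first always exceeds $1/3$. The second equals $1/2$ exactly when $x_i=1$, that is, when $n_i=0$. The third equals $1/3$ exactly when $x_j=2x_i$, that is, when $n_j=n_i+1$. ∎

### B.4 Proof of Theorem 13

All histories in this proof are possible. Outside the location clash, every observation in $D_+$ can occur, and its color is given by $\chi_+$.

#### B.4.1 The Lower Bound

Fix a randomized DMM representing $P(\Pi)$.

**Lemma 17** *Suppose $h$ and $h'$ are not at clash, both reach $s$, and $p(h)\ne p(h')$. Then there are a state $s'$ and observations $o_0,o_1\in D_+$, of colors $0$ and $1$, with $\delta(s'|s,o_0)>0$ and $\delta(s'|s,o_1)>0$.*

**Proof** Let $\eta_e$ be the average of $\delta(\cdot|s,o)$ over $o\in\chi_+^{-1}(e)$. By (4),

$$(1-p(h))\eta_0+p(h)\eta_1=\phi_s=(1-p(h'))\eta_0+p(h')\eta_1 .$$

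Hence $\eta_0=\eta_1$. Take $s'$ in their common support. ∎

Call a configuration *confused at $s$* if it is the configuration of two histories $h^+$ and $h^-$, on tracks $+$ and $-$, that both reach $s$.

**Lemma 18** *Every configuration in $\mathrm{Reach}(\Pi)$ is confused at some state.*

**Proof** There are histories at fork of every positive length. Two of different lengths reach a common state, and by Lemma 12 they have different values of $p$. Let $h$ be one of them, and take $o_0,o_1$ from Lemma 17. Then $ho_1$ and $ho_0$ show that the initial configuration is confused.

Now let $h^+,h^-$ show that a configuration is confused at $s$, and consider an enabled step from it. For choose, reset or tick, append the same observation to both histories, using the color of the desired branch in the case of choose. The tracks are unchanged, and the extended histories reach a common state.

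For an arithmetic instruction, Lemma 12 gives $p(h^+)\ne p(h^-)$. Take $o_0,o_1$ from Lemma 17. The histories $h^+o_1$ and $h^-o_0$ keep their tracks under the filter. They reach a common state, and both have the successor configuration. ∎

For each $t\in T(\Pi)$, choose a state $s_t$ at which some configuration $(q_{\rm fin},n,t)$ is confused. Suppose $s_t=s_{t'}$ with $t\ne t'$. Then this state is reached by histories with the distinct values $p=(1+2^{-t})/3$ and $p=(1+2^{-t'})/3$. So Lemma 17 supplies $o_0,o_1$ for it.

Let $h^+,h^-$ be the histories witnessing the confusion for $t$. Then $h^+o_1$ and $h^-o_0$ reach a common state, and they are at $(\mathrm{clash},+)$ and $(\mathrm{clash},-)$. Append $o^*$ to both. The resulting histories are possible and reach a common state. One is at $\mathrm{pay}_0$ and the other is at $\mathrm{pay}_1$, which contradicts (2). So the states $s_t$ are distinct. ∎

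#### B.4.2 The Upper Bound

Suppose $\mathrm{Reach}(\Pi)$ is finite. We build a DMM with three kinds of states, each carrying an invariant on the histories that reach it.

- The states wait, fork, $\mathrm{pay}_0$ and $\mathrm{pay}_1$: the history is at that location.
- The states $(q,n,t)\in\mathrm{Reach}(\Pi)$: the history has that configuration.
- The states $[q,\tau]$, for $q\in Q\cup\{\mathrm{clash}\}$ and $\tau\in\{+,-\}$: the history is at $q$, on track $\tau$ or $\circ$.

There are $|\mathrm{Reach}(\Pi)|+2|Q|+6$ states, and the start state is wait. Outside clash, transitions depend only on the color. Write $q'$ for the location after $q$, with $q'=\mathrm{clash}$ when $q=q_{\rm fin}$.

| State | Color $0$ | Color $1$ |
|---|---|---|
| wait | wait | fork |
| fork | $(q_{\rm in},n^0,0)$ | as for color $0$ |
| $(q,n,t)$, choose | $(q^0,n,t)$ | $(q^1,n,t)$ |
| $(q,n,t)$, other enabled instruction | the successor configuration | as for color $0$ |
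| $(q,n,t)$, disabled instruction or $q=q_{\rm fin}$ | $[q',-]$ | $[q',+]$ |
| $[q,\tau]$, choose | $[q^0,\tau]$ | $[q^1,\tau]$ |
| $[q,\tau]$, any other $q\in Q$ | $[q',\tau]$ | as for color $0$ |
| $\mathrm{pay}_e$ | $\mathrm{pay}_e$ | as for color $0$ |

For $\tau\in\{+,-\}$, the colorings $\chi_\tau$ and $\chi_\circ$ combine into one coloring of $D_\tau\cup D_\circ$. From $[\mathrm{clash},\tau]$, an observation with combined color $e$ leads to $\mathrm{pay}_e$. All remaining transitions are arbitrary.

The invariants hold by induction on the history. In the fifth row the environment filters, so color $0$ rules out track $+$ and color $1$ rules out track $-$. In the sixth and seventh rows, a track can only stay the same or become $\circ$. At $[\mathrm{clash},\tau]$, the combined color is the true color on both permitted tracks. The other rows follow directly from the definitions.

Each state determines the location, and hence the reward, so (2) holds. Condition (3) is immediate at states with a single successor. At every other state it suffices that $p$ be constant over the histories reaching it:

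- At wait, choose and clash, $p=1/2$.
- At a configuration whose instruction is disabled, $p$ is the same on all tracks, by Lemma 12.
- At $(q_{\rm fin},n,t)$, $p=(1+2^{-t})/3$.

So the DMM represents $P(\Pi)$. ∎
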